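# A Corrected Subspace Algorithm Attains the Optimal Rate in Approximate Dynamic Factor Models with Arbitrary Spectral Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an approximate dynamic factor model, a few shocks drive the static factors through a rational and possibly tall transfer function. Canonical variate analysis (CVA), applied to principal components, is known to estimate this function at the rate $Q_T=\sqrt{\log\log T/T}$ if it has a stable left inverse of a special form and $T/N^2\to0$. Spectral zeros, which are produced for example by over-differencing, violate this condition, and the available bounds are then much weaker.

We show that spectral zeros need not slow down estimation. CVA with a bounded lag length, followed by an explicit algebraic correction, has almost sure error $O(Q_T+N^{-1})$ for every stable, fundamental, rational transfer function. Zeros on the unit circle may have unknown locations and any multiplicities. No relation between $N$ and $T$ is required, and all integer parameters are chosen from the data. The estimator is asymptotically normal if $\sqrt T/N\to0$, and no estimator has a better almost sure rate. The rate carries over to integrated factors of any order. In the $I(1)$ case it holds uniformly over all horizons of the impulse response.

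*Keywords:* approximate dynamic factor models, subspace algorithms, spectral zeros, singular processes, optimal rates

## 1. Introduction

Approximate dynamic factor models (aDFMs) describe a large panel of $N$ time series, observed for $t=1,\dots,T$, by $r$ static factors that are driven by $q\le r$ shocks:

$$y_t^N=\Lambda_NF_t+\xi_t^N,\qquad F_t=b(L)u_t\in\mathbb R^r,\quad u_t\in\mathbb R^q. \tag{1}$$

Here $L$ is the lag operator and $\xi_t^N$ the idiosyncratic component. The transfer function $b(z)=\sum_{j\ge0}b_jz^j=D+zC(I_n-zA)^{-1}B$ corresponds to a minimal state space system

$$F_t=Cx_t+Du_t,\qquad x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n. \tag{2}$$

See Lippi, Deistler and Anderson (2023) for a survey.

Bauer (draft) estimates (2) by applying the CVA algorithm of Larimore (1983) to principal components. His main result (Theorems 1 and 3) is the almost sure error bound $O(Q_T)$, where $Q_T=\sqrt{\log\log T/T}$. It requires that $T/N^2\to0$, that $r,n,q$ are known, that the lag length exceeds a system dependent multiple of $\log T$, and that $A-BD^-C$ is stable for some left inverse $D^-$ of $D$. For $I(1)$ factors his Theorem 5 gives the order $T^{-1/2+\epsilon}$, up to a random transformation.

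The stability condition excludes *spectral zeros*, that is, points of the unit circle at which $b$ loses rank. These occur in differenced data as soon as one shock is transitory. The condition also excludes some functions without any zeros. For $b(z)=(1+2z^2,\,z)'$, every $D^-b(z)$ has the form $1+cz+2z^2$ and thus has a root inside the unit circle.

The closest result allowing for spectral zeros is Bauer (2025), on observed processes with $q=r$ and simple over-differencing. For lag length $p$ it bounds the sampling error of CVA by $O(\sqrt{p^5\log T/T})$, and it exhibits a bias of order $1/p$. Balancing the two gives $(\log T/T)^{1/7}$. Asymptotic normality is obtained there only around a biased limit. Likelihood theory for scalar moving averages with unit roots is developed in Davis and Song (2011). For factor models with $q<r$, Barigozzi, Lippi and Luciani (2021) and Forni et al. (2026) work with finite autoregressive or error correction representations. These build on the generic absence of zeros in tall systems (Anderson and Deistler, 2008).

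In this paper we add a correction step to CVA and prove the following.

- The error is $O(Q_T+N^{-1})$ almost surely whenever $b$ is stable and has rank $q$ in the *open* unit disc. Every rational spectral density has such a factor. The growth of $N$ is unrestricted, and $r,n,q$ and the spectral zeros are estimated consistently (Theorem 1).
- The estimator is asymptotically normal around the true system if $\sqrt T/N\to0$ (Theorem 2).
- The rate cannot be improved (Theorem 3).
- It also holds for integrated and seasonally integrated factors, without a random transformation (Theorem 4).

To our knowledge, the rate and the central limit theorem are new for multivariate systems with spectral zeros even if $F_t$ is observed and $q=r$.

Several ingredients are classical. The interpretation of the finite-lag state as a transient Kalman filter, and the use of a Riccati equation to reach the steady state, are found in Van Overschee and De Moor (1993) and Lindquist and Picci (1996). The role of output-nulling subspaces in singular Riccati equations goes back to Silverman (1976). In the presence of unimodular eigenvalues, Riccati solutions are described by the first halves of Jordan chains (Lancaster and Rodman, 1995). The sensitivity of these subspaces is studied by Mehl et al. (2009). Averaging groups of eigenvalues is standard in perturbation theory (Kato, 1966) and in computing Jordan forms (Kågström and Ruhe, 1980). Our contribution is to build from these tools a map that returns the true system at the true autocovariances and is analytic under *all* small perturbations of them, including those that destroy positivity or the rank of the spectrum.

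Section 2 lists the assumptions. Section 3 determines what a finite past fails to reveal about the state. Section 4 contains the algorithm and the main results. Section 5 treats integrated factors, Section 6 discusses the integers, and Section 7 concludes. The proofs are in the appendices.

## 2. Model set

Throughout, $N=N(T)\to\infty$ is an arbitrary sequence and

$$\delta_T=Q_T+N^{-1}.$$

The idiosyncratic components may form a triangular array. We write $\langle a_t,c_{t-k}\rangle=T^{-1}\sum_ta_tc_{t-k}'$, summing over those $t$ for which both indices lie in $\{1,\dots,T\}$. The symbol $\|\cdot\|$ is the spectral norm, $\dagger$ the Moore–Penrose inverse, and $E_j$ the first $j$ columns of an identity matrix. Bounds $O(\cdot)$ hold almost surely. Put $\eta_t=E_r'\xi_t^N$.

**Assumption 1 (Loadings).** *$E_r'\Lambda_N=I_r$, and $\Lambda_N'\Lambda_N/N$ has a positive definite limit.*

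**Assumption 2 (Factors).** *$F_t$ is the stationary solution of the minimal system (2), all eigenvalues of $A$ have modulus less than one, and $\mathbb EF_tF_t'>0$. Moreover,*

$$\operatorname{rank}b(z)=q\quad\text{for all }|z|<1,$$

*and $E_q'D$ is lower triangular with positive diagonal. The noise $u_t$ is strictly stationary and ergodic with finite fourth moments. Given its past, it has mean zero and variance $I_q$.*

The rank condition says that $u_t$ is fundamental: it lies in the closed linear span of $F_s$, $s\le t$ (Rozanov, 1967). Nothing is assumed about the rank of $b$ on the unit circle.

**Assumption 3 (Idiosyncratic part).**

*(I)* $\displaystyle\max_{|k|\le2\log T}N^{-1/2}\|\langle\xi_t^N,F_{t-k}\rangle\|+N^{-1}\|\langle\xi_t^N,\xi_t^N\rangle\|=O(\delta_T)$.

*(II)* $\langle\eta_t,\eta_t\rangle=O(1)$, $\ \langle\eta_t,F_t\rangle=O(\delta_T)$ *and* $N^{-1}\langle\eta_t,\Lambda_N'\xi_t^N\rangle=O(\delta_T)$.

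Bauer (draft, Assumption 3) requires all entries of the sample moments to be uniformly within $O(Q_T)$ of their expectations, and $\mathbb E\xi_t^N(\xi_t^N)'$ to be bounded. Bounding spectral norms by Frobenius norms shows that this implies (I) and the first two parts of (II). It implies the last part as well if $T=O(N)$, or if $\|\mathbb E\eta_t(\xi_t^N)'\Lambda_N\|$ is bounded. The latter holds for bounded loadings and absolutely summable cross-sectional covariances.

Part (II) serves only to make the basis of Assumption 1 feasible. Without it, Theorem 1 holds when the principal components are expressed in the infeasible basis (A.3), the kind of normalization used in equation (B.12) of Bauer (draft). Lemma 5 verifies Assumption 3 for Gaussian idiosyncratic components.

## 3. State space representations and the finite past

Let $\gamma_k=\mathbb EF_tF_{t-k}'$, $P=\mathbb Ex_tx_t'$ and $M=APC'+BD'$. Then

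$$P=APA'+BB'>0,\qquad\gamma_0=CPC'+DD',\qquad\gamma_k=CA^{k-1}M\quad(k\ge1).$$

Define the block matrices $\mathcal H_{f,p}=(\gamma_{i+j-1})_{i\le f,j\le p}$ and $\Gamma_p=(\gamma_{j-i})_{i,j\le p}$. Let $\mathcal O_f$ stack $C,CA,\dots,CA^{f-1}$.

Fix $p\ge\max(n,1)$ and $f=p+1$. Let $x_t(p)$ be the linear projection of $x_t$ onto $F_{t-1},\dots,F_{t-p}$, and let $P_p$ be its variance. The population version of the matrix decomposed by CVA is

$$\Theta=\mathcal H_{f,p}\Gamma_p^\dagger\mathcal H_{f,p}'=\mathcal O_fP_p\mathcal O_f'. \tag{3}$$

Together with the $\gamma_k$, it determines $A,C,M$ and $P_p$ up to the state basis, and hence also

$$\Omega=\gamma_0-CP_pC',\qquad G=M-AP_pC'. \tag{4}$$

What is missing is $X=P-P_p$, the variance of $x_t-x_t(p)$. Indeed,

$$DD'=\Omega-CXC',\qquad BD'=G-AXC'. \tag{5}$$

Ordinary CVA neglects $X$ and lets $p$ grow. With spectral zeros, $X$ decays slowly in $p$. We keep $p$ fixed and compute $X$ from

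$$Z=A-G\Omega^\dagger C,\qquad R=C'\Omega^\dagger C,\qquad\Psi=AP_pA'+G\Omega^\dagger G'-P_p. \tag{6}$$

Let $\mathcal O_\perp$ stack the matrices $(I-\Omega^\dagger\Omega)CZ^j$, $j=0,\dots,n-1$.

**Proposition 1.** *Let Assumption 2 hold and let $p\ge\max(n,1)$.*

*(I) $P_p>0$, $\operatorname{rank}\mathcal H_{p,p}=n$ and $\operatorname{rank}\Omega=q$.*

*(II) The column space of $X$ is $\mathcal R=Z^n\ker\mathcal O_\perp$.*

*(III) Let $V\in\mathbb R^{n\times\nu}$ be an orthonormal basis of $\mathcal R$, and write $Y_1=V'YV$ for any $n\times n$ matrix $Y$. Then $Z_1$ is non-singular. The eigenvalues of modulus one of*

$$S=\begin{pmatrix}I&-R_1\\0&Z_1\end{pmatrix}^{-1}\begin{pmatrix}Z_1'&0\\-\Psi_1&I\end{pmatrix} \tag{7}$$

*are exactly the spectral zeros of $b$. With $\lambda$ ranging over the eigenvalues of $S$, we have in $\mathbb C^{2\nu}$*

$$\operatorname{im}\begin{pmatrix}I\\X_1\end{pmatrix}=\sum_{|\lambda|<1}\ker(S-\lambda I)^\nu+\sum_{|\lambda|=1}\sum_{k=0}^{\nu}(S-\lambda I)^k\ker(S-\lambda I)^{2k+1}. \tag{8}$$

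As an illustration take $F_t=u_t-u_{t-1}$, $C=1$ and $p=1$. Then $P_1=1/2$, $Z=R=2/3$, $\Psi=1/6$ and

$$S=\begin{pmatrix}1/2&1\\-1/4&3/2\end{pmatrix}.$$

This matrix has the double eigenvalue $1$ and the eigenvector $(1,1/2)'$, so $X=1/2$. A perturbation of size $\epsilon$ typically moves the eigenvalues by $\sqrt\epsilon$, but it moves their mean only by $O(\epsilon)$. The estimator uses this fact.

## 4. Canonical variate analysis with a correction step

Set $\tau=\delta_T^{1/2}$ and $h=\lceil\log(1/\delta_T)\rceil$. For a real or complex matrix $Y$, let $[Y]$ be obtained by setting all singular values not exceeding $\tau$ to zero. Put

$$Y^\ddagger=[Y]^\dagger,\qquad\mathcal N(Y)=I-Y^\ddagger Y.$$

Thus $\mathcal N(Y)$ is the orthogonal projector onto $\ker[Y]$. The algorithm has six steps.

1. Let $\hat U\in\mathbb R^{N\times\hat r}$ be an orthonormal basis of the column space of $[\langle y_t^N,y_t^N\rangle/N]$. Put $\hat F_t=E_{\hat r}'\hat U\hat U'y_t^N$ and $\hat\gamma_k=\langle\hat F_t,\hat F_{t-k}\rangle$. Build $\hat{\mathcal H}$ and $\hat\Gamma$ from the $\hat\gamma_k$.

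2. Set $p=\max(1,\operatorname{rank}[\hat{\mathcal H}_{h,h}])$ and $f=p+1$.

3. Let $\hat\Theta=\hat{\mathcal H}_{f,p}\hat\Gamma_p^\ddagger\hat{\mathcal H}_{f,p}'$, and let $\hat{\mathcal O}$, with $\hat n$ columns, be an orthonormal basis of the column space of $[\hat\Theta]$. Its first block row is $\hat C$. Deleting its last or its first block row gives $\hat{\mathcal O}^\uparrow$ or $\hat{\mathcal O}^\downarrow$. Put
$$\hat A=(\hat{\mathcal O}^\uparrow)^\ddagger\hat{\mathcal O}^\downarrow,\qquad\hat M=\hat{\mathcal O}'(\hat\gamma_1',\dots,\hat\gamma_f')',\qquad\hat P_p=\hat{\mathcal O}'\hat\Theta\hat{\mathcal O}.$$

4. Compute $\hat\Omega,\hat G,\hat Z,\hat R,\hat\Psi,\hat{\mathcal O}_\perp$ as in Section 3, with $\ddagger$ in place of $\dagger$. Set $\hat q=\operatorname{rank}[\hat\Omega]$. Let $\hat V$, with $\hat\nu$ columns, be an orthonormal basis of the column space of $[\hat Z^{\hat n}\mathcal N(\hat{\mathcal O}_\perp)]$. If $\hat\nu=0$, set $\hat X=0$ and go to Step 6. Otherwise form $\hat S$ by (7).

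5. Link two eigenvalues of $\hat S$ if their distance is at most $\tau^{1/(2\hat\nu)}$. For each connected group compute the mean $\hat\lambda$, counting multiplicities. Place the following blocks side by side in a matrix $\hat{\mathcal E}$:
$$\begin{aligned}&\mathcal N\big((\hat S-\hat\lambda I)^{\hat\nu}\big)&&\text{if }|\hat\lambda|<1-\tau,\\&(\hat S-\hat\lambda I)^k\,\mathcal N\big((\hat S-\hat\lambda I)^{2k+1}\big),\quad k=0,\dots,\hat\nu,&&\text{if }\big||\hat\lambda|-1\big|\le\tau.\end{aligned}$$
The means of the second kind are the *estimated spectral zeros*. Let $\hat{\mathcal E}^{(1)},\hat{\mathcal E}^{(2)}$ be the upper and lower halves of $\hat{\mathcal E}$. Let $\hat X$ be the symmetrized real part of $\hat V\hat{\mathcal E}^{(2)}(\hat{\mathcal E}^{(1)})^\ddagger\hat V'$.

6. Put $\hat\Omega_c=\hat\Omega-\hat C\hat X\hat C'$. With $\hat D_q$ the lower triangular Cholesky factor of $E_{\hat q}'\hat\Omega_cE_{\hat q}$, set
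$$\hat D=\hat\Omega_cE_{\hat q}(\hat D_q')^{-1},\qquad\hat B=(\hat G-\hat A\hat X\hat C')E_{\hat q}(\hat D_q')^{-1}.$$

If a step cannot be carried out, the estimate is defined arbitrarily. No numerical optimization is involved.

To compare systems, fix $n$ linearly independent rows of the true $\mathcal O_n$. Let $\theta$ collect the entries of $(A,B,C,D)$ in the state basis in which these rows form $I_n$, as in an overlapping echelon form. Define $\hat\theta$ from the estimated system using the same rows, and let $\hat b_j$ be its impulse responses.

**Theorem 1.** *Let Assumptions 1–3 hold. Then, almost surely:*

*(I) For all large $T$, $(\hat r,\hat n,\hat q)=(r,n,q)$, and the estimated spectral zeros correspond one-to-one to the distinct spectral zeros of $b$. Their errors are $O(\delta_T)$.*

*(II)*
$$\|\hat\theta-\theta\|+\sum_{j=0}^\infty\|\hat b_j-b_j\|=O(Q_T+N^{-1}).$$

*If $F_t$ is observed and used in place of $\hat F_t$, the same holds under Assumption 2 alone, with $N^{-1}$ replaced by zero.*

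**Remark 1.** Increasing the lag length cannot replace the correction. Let $F_t=u_t-u_{t-1}$, let all loadings equal one, and let the idiosyncratic terms be independent standard normal. With known loadings, the factor estimate is the cross-sectional mean. Its innovation variance $\sigma^2\ge1$ solves $\sigma^2+\sigma^{-2}=2+1/N$, so $\sigma^2\ge1+N^{-1/2}$. The population residual variance of any regression of this series on its past therefore exceeds $D^2=1$ by at least $N^{-1/2}$.

The limit distribution needs a little more.

**Assumption 4.** *The idiosyncratic array is independent of $(u_t)$, and $\sup_{t,N}\mathbb E\|\Lambda_N'\xi_t^N\|^2/N<\infty$. The process $\eta_t$ does not depend on $N$, and $(u_t,\eta_t)$ is strictly stationary and ergodic with finite variance. Finally, $N^{-1}\langle\eta_t,\Lambda_N'\xi_t^N\rangle=o_P(T^{-1/2})$.*

**Theorem 2.** *Let Assumptions 1–4 hold, let $\sqrt T/N\to0$, and put $p=\max(n,1)$. The matrices $\sqrt T(\langle F_t,F_{t-k}\rangle-\gamma_k)$, $0\le k\le2p$, and $\sqrt T\langle\eta_t,F_t\rangle$ converge jointly in distribution to centered Gaussian matrices $\mathcal W_k$ and $\mathcal Y$. Moreover,*

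$$\sqrt T(\hat\theta-\theta)\xrightarrow{d}\dot g\Big(\big(\mathcal W_k+\mathcal Y\gamma_0^{-1}\gamma_k+\gamma_k\gamma_0^{-1}\mathcal Y'\big)_{k=0}^{2p}\Big),$$

*where the linear map $\dot g$ is the derivative at $(\gamma_0,\dots,\gamma_{2p})$ of the function $g$ in Lemma 2. The limit is centered Gaussian, possibly with singular variance. For observed factors the result holds under Assumption 2 with $\mathcal Y=0$.*

The rate in Theorem 1 is optimal even if the transfer function is known up to scale.

**Theorem 3.** *Take any model satisfying Assumptions 1–3 in which $(u_t)$ is Gaussian and independent of the idiosyncratic array. Let $(F_t^\star)$ be a copy of $(F_t)$ independent of both. For $v>0$ and $j\in\{0,1\}$, let $\mathbb P_{v,j}$ be the model with factors $\sqrt vF_t$ and idiosyncratic part $\xi_t^N+jN^{-1/2}\Lambda_NF_t^\star$.*

*Each of these models satisfies Assumptions 1–3 with transfer function $\sqrt v\,b$. For any estimators $\hat v_T$ based on $y_1^N,\dots,y_T^N$, and for Lebesgue almost every $v$, there is a $j$ such that*

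$$\mathbb P_{v,j}\Big(\limsup_{T\to\infty}|\hat v_T-v|/\delta_T>0\Big)\ge\tfrac12.$$

An estimator of the system with error $o(\delta_T)$ would give one of $v$, through the first entry of $D$. Hence no estimator has almost sure error $o(\delta_T)$ throughout the model set.

## 5. Integrated static factors

Bai and Ng (2004) extract integrated factors by differencing the panel and cumulating afterwards. For estimating the dynamics, the drawback of this approach has been that differencing creates spectral zeros. By Theorem 1 these no longer affect the rate.

**Assumption 5.** *A real scalar polynomial $d(z)$ with $d(0)=1$ is given. All its roots lie on the unit circle, and their largest multiplicity is $m\ge1$. The filtered panel $d(L)y_t^N$ satisfies Assumptions 1–3 with factors $d(L)F_t=k(L)u_t$.*

The transfer function in levels is $b=k/d$. Examples of filters are $1-z$, $(1-z)^2$ and $(1-z)(1-z^{12})$. The filter may contain more unit roots than necessary, and the idiosyncratic components may be integrated too.

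The $I(1)$ factors of Bauer (draft, Assumption 4) correspond to $d(z)=1-z$. For them, $k(z)=(1-z)b(z)$ is stable and has rank $q$ in the open unit disc. The rank of $k(1)$ is the number $c$ of common trends, so there is a spectral zero whenever $c<q$.

Apply the algorithm to $d(L)y_t^N$, call the estimated transfer function $\hat k$, and put $\hat b=\hat k/d$.

**Theorem 4.** *Under Assumption 5, almost surely,*

$$\sup_{j\ge0}\,(1+j)^{1-m}\|\hat b_j-b_j\|=O(Q_T+N^{-1}),$$

*and $\operatorname{rank}[\hat k(z_0)]=\operatorname{rank}k(z_0)$ for all large $T$ at each root $z_0$ of $d$. If the filtered panel also satisfies Assumption 4 and $\sqrt T/N\to0$, any finite collection of the $\sqrt T(\hat b_j-b_j)$ has a centered Gaussian limit.*

For $d(z)=1-z$ the bound is uniform over all horizons, so it covers the long-run responses. The number of common trends is estimated consistently.

## 6. Choice of the integers

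The integers $r,f,p,n,q$ are all determined by the threshold $\tau$. The proofs use only $\tau\to0$ and $h\delta_T/\tau\to0$, so any such sequence is admissible. Step 2 may be replaced by any fixed $p\ge\max(n,1)$.

Like the results of Bauer (draft), Theorems 1, 2 and 4 concern a fixed system. The constants depend on that system, and rank decisions can be unreliable close to a change of structure. For tall systems, however, no method can be uniform near a spectral zero in general.

To see this, let $a>1$ and $\epsilon\ne0$, and consider

$$\begin{pmatrix}1-az\\\epsilon+z(1-az)\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}a-z\\z(a-z)\end{pmatrix}.$$

Both satisfy Assumption 2 with $(r,n,q)=(2,2,1)$. Both are close to $(1-z)(1,z)'$ if $a-1$ and $\epsilon$ are small. As $\epsilon\to0$, the spectral density of the first tends to that of the second, since $|1-az|=|a-z|$ on the unit circle.

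With Gaussian shocks and independent standard normal idiosyncratic terms, the total variation distance between the two samples therefore tends to zero for each fixed $(N,T)$. The first entries of $D$ remain $1$ and $a$. Hence no estimator is uniformly consistent on any neighborhood of $(1-z)(1,z)'$.

## 7. Conclusions

The slow convergence of CVA under spectral zeros can be removed by computing the variance of the part of the state that a finite past does not reveal. The corrected estimator attains the optimal almost sure rate $Q_T+N^{-1}$ for all stable, fundamental, rational transfer functions, square or tall. It is asymptotically normal and extends to integrated factors.

We make no claim of efficiency, and the finite sample calibration of $\tau$ is not studied here. In the integrated case a filter that removes the unit roots has to be supplied.

## References

Anderson, B.D.O., Deistler, M. (2008). Properties of zero-free transfer function matrices. *SICE Journal of Control, Measurement, and System Integration* 1, 284–292.

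Bai, J., Ng, S. (2004). A PANIC attack on unit roots and cointegration. *Econometrica* 72, 1127–1177.

Barigozzi, M., Lippi, M., Luciani, M. (2021). Large-dimensional dynamic factor models: Estimation of impulse–response functions with I(1) cointegrated factors. *Journal of Econometrics* 221, 455–482.

Bauer, D. (2025). Using subspace algorithms for the estimation of linear state space models for over-differenced processes. arXiv:2502.09987.

Bauer, D. (draft). Using subspace algorithms for the estimation of linear state space models in the context of approximate dynamic factor models. Bielefeld University.

Davis, R.A., Song, L. (2011). Unit roots in moving averages beyond first order. *Annals of Statistics* 39, 3062–3091.

Forni, M., Gambetti, L., Lippi, M., Sala, L. (2026). Common components structural VARs. *Journal of Business & Economic Statistics* 44, 39–52.

Hannan, E.J., Deistler, M. (1988). *The Statistical Theory of Linear Systems.* Wiley.

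Kågström, B., Ruhe, A. (1980). An algorithm for numerical computation of the Jordan normal form of a complex matrix. *ACM Transactions on Mathematical Software* 6, 398–419.

Kato, T. (1966). *Perturbation Theory for Linear Operators.* Springer.

Lancaster, P., Rodman, L. (1995). *Algebraic Riccati Equations.* Oxford University Press.

Larimore, W.E. (1983). System identification, reduced order filtering and modeling via canonical variate analysis. *Proceedings of the American Control Conference*, 445–451.

Lindquist, A., Picci, G. (1996). Canonical correlation analysis, approximate covariance extension, and identification of stationary time series. *Automatica* 32, 709–733.

Lippi, M., Deistler, M., Anderson, B.D.O. (2023). High-dimensional dynamic factor models: A selective survey and lines of future research. *Econometrics and Statistics* 26, 3–16.

Mehl, C., Mehrmann, V., Ran, A.C.M., Rodman, L. (2009). Perturbation analysis of Lagrangian invariant subspaces of symplectic matrices. *Linear and Multilinear Algebra* 57, 141–184.

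Rozanov, Yu.A. (1967). *Stationary Random Processes.* Holden-Day.

Silverman, L.M. (1976). Discrete Riccati equations: Alternative algorithms, asymptotic properties, and system theory interpretations. *Control and Dynamic Systems* 12, 313–386.

Van Overschee, P., De Moor, B. (1993). Subspace algorithms for the stochastic identification problem. *Automatica* 29, 649–660.

## Appendix A. Preliminary Lemmas

Below, $c$ and $c'$ denote positive constants that may change from line to line. The first lemma is a version of the half-chain property in Lancaster and Rodman (1995), in a form that needs no Jordan basis to evaluate.

**Lemma 1.** *Let $\Phi,W\in\mathbb R^{\nu\times\nu}$ with $\Phi$ non-singular, and let $|\lambda|=1$. Suppose $v^*Wv\ne0$ whenever $\Phi v=\bar\lambda v$ and $v\ne0$. Then*

$$K=\begin{pmatrix}\Phi'&W\Phi^{-1}\\0&\Phi^{-1}\end{pmatrix}-\lambda I\quad\text{satisfies}\quad\sum_{k=0}^\nu K^k\ker K^{2k+1}=\ker(\Phi'-\lambda I)^\nu\times\{0\}.$$

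*Proof.* The diagonal blocks of $K$ are $K_a=\Phi'-\lambda I$ and $K_b=\Phi^{-1}-\lambda I=-\lambda\Phi^{-1}K_a^*$. In particular, $K_b^j$ and $(K_a^*)^j$ have the same kernel.

Let $K^{2k+1}(\alpha,\beta)=0$, and let $l$ be minimal with $(K_a^*)^l\beta=0$. Suppose $l>k$. Then $K^{2l-1}(\alpha,\beta)=0$, and the first block of this equation reads

$$K_a^{2l-1}\alpha+\sum_{i+j=2l-2}K_a^iW\Phi^{-1}K_b^j\beta=0.$$

Multiply by $\beta^*$. Only the term $i=j=l-1$ survives. The vector $v=(K_a^*)^{l-1}\beta\ne0$ satisfies $\Phi v=\bar\lambda v$, and the surviving term is $\lambda(-\lambda^2)^{l-1}v^*Wv\ne0$. This is a contradiction.

Hence $l\le k$, and the second block of $K^k(\alpha,\beta)$ vanishes. This vector is also annihilated by a power of $K$, which proves the inclusion "$\subset$".

Let $\mu$ be the dimension of the right hand side. Since $\Phi$ is real and $1/\lambda=\bar\lambda$, the eigenvalue zero of $K$ has algebraic multiplicity $2\mu$. A Jordan chain of length $s$ for this eigenvalue lies in $\ker K^{2k+1}$ for $k=\lfloor s/2\rfloor\le\nu$. Its image under $K^k$ spans a space of dimension $s-k\ge s/2$. Summing over the chains of a Jordan basis, the left hand side has dimension at least $\mu$. ∎

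**Proof of Proposition 1.** Put

$$H=D^\dagger C,\qquad\underline A=A-BH,\qquad C_\perp=C-DH,\qquad\mathcal V=\bigcap_{j=0}^{n-1}\ker C_\perp\underline A^j.$$

By the Cayley–Hamilton theorem, $\mathcal V$ is $\underline A$-invariant. The subspace $\mathcal R_0=\underline A^n\mathcal V\subset\mathcal V$ equals $\underline A^j\mathcal V$ for all $j\ge n$, and $\underline A$ maps it bijectively onto itself.

*Ranks.* We have $\mathbb Ex_tF_{t-j}'=A^{j-1}M$. If $\alpha'A^{j-1}M=0$ for $1\le j\le p$, this holds for all $j\ge1$. Then $\alpha'x_t$ is orthogonal to the past of $F_t$. It also belongs to that past by fundamentalness, so $\alpha'P\alpha=0$ and $\alpha=0$. Thus $(M,\dots,A^{p-1}M)$ has rank $n$. This gives $P_p>0$ and, by observability, $\operatorname{rank}\mathcal H_{p,p}=n$.

*The column space of $X$.* Iterating $x_{t+1}=\underline Ax_t+BD^\dagger F_t$ shows that $X\alpha=0$ if and only if $\alpha'\underline A^px_{t-p}$ is a linear function of $F_{t-p},\dots,F_{t-1}$. These outputs are a linear function of $(x_{t-p},u_{t-p},\dots,u_{t-1})$, whose variance is non-singular. So the condition holds if and only if $\alpha'\underline A^px=0$ for every initial state $x$ from which some inputs produce $p$ zero outputs.

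Now $Cx+Du=0$ is equivalent to $C_\perp x=0$ and $u=-Hx$, and the next state is then $\underline Ax$. The initial states in question therefore form $\mathcal V$. We conclude that $\operatorname{im}X=\mathcal R_0$. In particular, $CX=DHX$.

*Identities.* Let $J=I+HXH'$ and $W=H'H$. By (5),

$$\Omega=DJD',\qquad G=(BJ+\underline AXH')D'.$$

Hence $\Omega$ has rank $q$, which completes (I). Also $\Omega^\dagger=(D^\dagger)'J^{-1}D^\dagger$, $R=H'J^{-1}H$ and $(I-\Omega^\dagger\Omega)C=C_\perp$.

Substitute these into (6), using $AP_pA'-P_p=X-AXA'-BB'$ and $A=\underline A+BH$. The terms containing $B$ cancel, leaving $Z=\underline A(I-XR)$ and $\Psi=X-\underline A(X-XRX)\underline A'$. Since $HXH'=J-I$, we also have $(I-RX)W=R$, and hence $(I-XR)(I+XW)=I$. Therefore

$$Z'=(I-RX)\underline A',\quad X-\Psi=ZX\underline A',\quad(I-RX)W=R,\quad Z(I+XW)=\underline A. \tag{A.1}$$

*Part (II).* The matrix $Z-\underline A=-\underline AXR$ has its range in $\mathcal R_0$. By induction, so does $Z^j-\underline A^j$. Thus $C_\perp Z^j=C_\perp\underline A^j$, which gives $\ker\mathcal O_\perp=\mathcal V$, and also $Z^n\mathcal V\subset\mathcal R_0$. Both $I-XR$ and $\underline A$ map $\mathcal R_0$ bijectively onto itself, and hence so does $Z$. It follows that $\mathcal R=Z^n\mathcal V=\mathcal R_0$ and that $Z_1$ is non-singular.

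*Part (III).* We have $X=VX_1V'$, $ZV=VZ_1$ and $\underline AV=V\underline A_1$. So (A.1) remains true with the subscript $1$ on every matrix. Block multiplication using these four identities gives

$$S\begin{pmatrix}I&0\\X_1&I\end{pmatrix}=\begin{pmatrix}I&0\\X_1&I\end{pmatrix}\begin{pmatrix}\underline A_1'&W_1\underline A_1^{-1}\\0&\underline A_1^{-1}\end{pmatrix}. \tag{A.2}$$

Let $\underline Ax=\lambda x$ with $x\neq0$ in the complex span of $\mathcal R$ and $|\lambda|\ge1$. Put $w=-Hx$. Then $Ax+Bw=\lambda x$ and $Cx+Dw=0$. Stability of $A$ forces $w\ne0$, and

$$b(1/\lambda)w=Dw+C(\lambda I-A)^{-1}Bw=0.$$

By Assumption 2, $|\lambda|=1$. So all eigenvalues of $\underline A_1$ lie in the closed unit disc. For those on the circle, $1/\lambda$ is a spectral zero and every eigenvector $v$ satisfies $v^*W_1v=\|HVv\|^2>0$.

Conversely, let $b(1/\lambda)w=0$ with $|\lambda|=1$ and $w\ne0$. Then $x=(\lambda I-A)^{-1}Bw$ satisfies $Cx+Dw=0$. Hence $x\ne0$, $C_\perp x=0$ and $\underline Ax=\lambda x$, so $x$ lies in the complex span of $\mathcal R$. Spectral zeros come in conjugate pairs, so (A.2) proves the claim about the unimodular eigenvalues of $S$.

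Finally, by (A.2), the left hand side of (8) corresponds to the sum of the root spaces of the block $\underline A_1'$. If $|\lambda|<1$, then $\lambda$ is not an eigenvalue of $\underline A_1^{-1}$, and this root space is the whole root space of $S$. If $|\lambda|=1$, it is given by Lemma 1. ∎

The next lemma is deterministic. Let $\gamma=(\gamma_0,\dots,\gamma_{2p})$, and let $\hat\gamma$ be any real tuple of the same format with symmetric first entry.

**Lemma 2.** *Let Assumption 2 hold and fix $p\ge\max(n,1)$. There are constants $\kappa,\tau_0>0$ and a real analytic function $g$ near $\gamma$, with $g(\gamma)=\theta$, such that the following holds. If $0<\tau\le\tau_0$ and $\kappa\|\hat\gamma-\gamma\|\le\tau$, then Steps 3–6 can be carried out and give*

$$\hat n=n,\qquad\hat q=q,\qquad\hat\theta=g(\hat\gamma).$$

*The estimated spectral zeros correspond one-to-one to the distinct true ones, with errors at most $c\|\hat\gamma-\gamma\|$.*

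*Proof.* Call a quantity $\hat Y$ *regular with limit $Y$* if, for $\kappa$ large and $\tau_0$ small enough, it equals a real analytic function of $\hat\gamma$ that does not depend on $\tau$ and has the value $Y$ at $\gamma$. In that case

$$\|\hat Y-Y\|\le c\|\hat\gamma-\gamma\|\le c\tau/\kappa.$$

The algorithm performs finitely many operations, so we may enlarge $\kappa$ and reduce $\tau_0$ at each of them. Regularity is preserved by sums, products, transposition and conjugation, by inversion if the limit is non-singular, and by Cholesky factorization if the limit is positive definite. Three further operations occur.

*(a) Truncation.* Let $\hat Y$ be regular with limit $Y$ of rank $\rho$. We may assume $\|\hat Y-Y\|\le\tau$ and that all non-zero singular values of $Y$ exceed $2\tau_0$. By Weyl's inequality, $[\hat Y]$ has rank $\rho$.

Let $\Pi$ be the spectral projector of $\hat Y^*\hat Y$ for its $\rho$ largest eigenvalues. It is a resolvent integral over a fixed contour, and hence regular. So are

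$$[\hat Y]=\hat Y\Pi,\qquad\hat Y^\ddagger=(\Pi\hat Y^*\hat Y\Pi+I-\Pi)^{-1}\Pi\hat Y^*,\qquad\mathcal N(\hat Y)=I-\Pi.$$

Their limits are $Y$, $Y^\dagger$ and the projector onto $\ker Y$.

*(b) Choice of a basis.* Let $\hat Y$ be real, let $\Pi_c=[\hat Y]\hat Y^\ddagger$, and let $U$ be an orthonormal basis of $\operatorname{im}Y$. Then $\Pi_cU(U'\Pi_cU)^{-1/2}$ is a regular orthonormal basis of $\operatorname{im}[\hat Y]$ with limit $U$.

We may assume that the algorithm uses these bases, because truncation commutes with orthogonal transformations. Another choice of $\hat{\mathcal O}$ only changes the state basis, which does not affect $\hat\theta$. Replacing $\hat V$ by $\hat VO$, with $O$ orthogonal, conjugates $\hat S$ and each block of $\hat{\mathcal E}$ by $\operatorname{diag}(O,O)$. This leaves $\hat X$ unchanged.

*(c) Grouping of eigenvalues.* Let $\hat S$ be regular with limit $S$. Around each distinct eigenvalue $\lambda$ of $S$, with multiplicity $m_\lambda$, fix a closed disc, the discs being disjoint. By Rouché's theorem, this disc contains $m_\lambda$ eigenvalues of $\hat S$. Every eigenvalue $z$ of $\hat S$ satisfies

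$$|\det(zI-S)|=|\det(zI-S)-\det(zI-\hat S)|\le c\tau/\kappa.$$

It is therefore within $(c\tau/\kappa)^{1/(2\nu)}\le\frac12\tau^{1/(2\nu)}$ of some $\lambda$. So eigenvalues in the same disc are linked, and for small $\tau_0$ those in different discs are not. The group means are

$$\hat\lambda=\frac1{2\pi i\,m_\lambda}\oint z\operatorname{tr}(zI-\hat S)^{-1}dz,$$

with the integral taken over the boundary of the disc. They are regular with limits $\lambda$. In particular $|\hat\lambda-\lambda|\le\tau$, and Step 5 correctly distinguishes $|\lambda|<1$, $|\lambda|=1$ and $|\lambda|>1$.

Now choose the true state basis such that $\mathcal O_f'\mathcal O_f=I_n$. By (3), Proposition 1(I), (a) and (b), we have $\hat n=n$, and $\hat{\mathcal O}$ is regular with limit $\mathcal O_f$. Since $\mathcal O_p$ has full column rank, $\hat A,\hat C,\hat M,\hat P_p$ are regular with limits $A,C,M,P_p$.

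In Step 4, Proposition 1 then gives $\hat q=q$ and $\hat\nu=\nu$, and $\hat V,\hat S$ are regular with limits $V,S$. By (c), (a) and (8), $\hat{\mathcal E}$ is regular with a limit whose upper half $\mathcal E^{(1)}$ has full row rank and whose lower half is $X_1\mathcal E^{(1)}$. Thus $\hat X$ is regular with limit $X$. This also holds if $\nu=0$, since then $\hat X=X=0$.

By (5) and the normalization of $D$, the matrices $\hat B,\hat D$ are regular with limits $B,D$. The change of basis leading to $\hat\theta$ is analytic near the true system. The claim about the spectral zeros follows from (c) and Proposition 1(III). ∎

**Lemma 3.** *Let $z_t$ be a stable causal rational filter of a noise as in Assumption 2. Then*

$$\max_{|k|\le2\log T}\|\langle z_t,z_{t-k}\rangle-\mathbb Ez_tz_{t-k}'\|=O(Q_T).$$

*Proof.* For a stable non-singular vector autoregression with such innovations, this is contained in Theorem 5.3.2 of Hannan and Deistler (1988), which allows lags up to $(\log T)^a$.

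In general, $z_t$ is a finite moving average of the autoregression $w_t=a(L)^{-1}u_t$, where $a$ is a scalar common denominator. So $\langle z_t,z_{t-k}\rangle$ is a fixed linear combination of sample autocovariances of $w_t$ at lags near $k$, up to a bounded number of end terms. Each end term is $o(T^{-1/2})$, because finite fourth moments imply $\max_{|t|\le T}\|w_t\|=o(T^{1/4})$. ∎

**Lemma 4.** *Under Assumptions 1–3, almost surely $\hat r=r$ for all large $T$, and*

$$\max_{0\le k\le2\log T}\|\hat\gamma_k-\gamma_k\|=O(\delta_T).$$

*If also Assumption 4 holds and $\sqrt T/N\to0$, then for fixed $k$*

$$\hat\gamma_k=\langle F_t,F_{t-k}\rangle+\langle\eta_t,F_t\rangle\gamma_0^{-1}\gamma_k+\gamma_k\gamma_0^{-1}\langle F_t,\eta_t\rangle+o_P(T^{-1/2}).$$

*Proof.* Put $\bar\Lambda=\Lambda_N/\sqrt N$. Assumption 3(I) and Lemma 3 give

$$\hat\Sigma:=\langle y_t^N,y_t^N\rangle/N=\bar\Lambda\gamma_0\bar\Lambda'+O(\delta_T).$$

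So $r$ eigenvalues of $\hat\Sigma$ are bounded away from zero and the others are $O(\delta_T)$. Hence $\hat r=r$ eventually. From $\hat U=\hat\Sigma\hat U(\hat U'\hat\Sigma\hat U)^{-1}$ we get $(I-\bar\Lambda\bar\Lambda^\dagger)\hat U=O(\delta_T)$. Consequently $\hat U'\bar\Lambda$ has a bounded inverse, and

$$(\hat U'\bar\Lambda)^{-1}\hat U'=\bar\Lambda^\dagger+\Delta,\qquad\Delta=(\hat U'\bar\Lambda)^{-1}\hat U'(I-\bar\Lambda\bar\Lambda^\dagger)=O(\delta_T).$$

Define

$$\tilde F_t=(\hat U'\Lambda_N)^{-1}\hat U'y_t^N=F_t+e_t,\qquad e_t=e_t^0+e_t^1, \tag{A.3}$$

where $e_t^0=N^{-1/2}\bar\Lambda^\dagger\xi_t^N$ and $e_t^1=N^{-1/2}\Delta\xi_t^N$. By Assumption 3(I),

$$\langle e_t,e_t\rangle=O(\delta_T),\qquad\max_{|k|\le2\log T}\|\langle e_t,F_{t-k}\rangle\|=O(\delta_T),\qquad\langle e_t^1,e_t^1\rangle=O(\delta_T^3).$$

The Cauchy–Schwarz inequality and Lemma 3 now give $\langle\tilde F_t,\tilde F_{t-k}\rangle=\gamma_k+O(\delta_T)$, uniformly in $|k|\le2\log T$. Assumption 3(II) has not been used so far.

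Since $(I-\hat U\hat U')\hat\Sigma\hat U=0$, the vector $\hat F_t$ is the least squares fit of $E_r'y_t^N=\tilde F_t+\eta_t-e_t$ on $\tilde F_t$. Thus $\hat F_t=\Upsilon\tilde F_t$ with

$$\Upsilon=I+\langle\eta_t-e_t,F_t+e_t\rangle\langle\tilde F_t,\tilde F_t\rangle^{-1}.$$

Here

$$\langle\eta_t,e_t\rangle=N^{-1}\langle\eta_t,\Lambda_N'\xi_t^N\rangle(\bar\Lambda'\bar\Lambda)^{-1}+O(\delta_T^{3/2}). \tag{A.4}$$

So Assumption 3(II) gives $\Upsilon=I+O(\delta_T)$, and the first claim follows.

For the second claim, note that $\delta_T^{3/2}=o(T^{-1/2})$. By Cauchy–Schwarz, all sample moments involving $e_t^1$ are then negligible. Assumption 4 gives $\mathbb E\|e_t^0\|^2\le c/N$, so $\langle e_t^0,e_t^0\rangle=O_P(N^{-1})$.

By independence, the products $e_t^0u_{t-l}'$ have mean zero and are uncorrelated over $t$ for each $l$. As $\sum_j\|b_j\|<\infty$, it follows that $\langle e_t^0,F_{t-k}\rangle=O_P((NT)^{-1/2})$ for every fixed $k\in\mathbb Z$. Together with (A.4), this gives

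$$\langle\tilde F_t,\tilde F_{t-k}\rangle=\langle F_t,F_{t-k}\rangle+o_P(T^{-1/2}),\qquad\Upsilon=I+\langle\eta_t,F_t\rangle\gamma_0^{-1}+o_P(T^{-1/2}).$$

Insert these into $\hat\gamma_k=\Upsilon\langle\tilde F_t,\tilde F_{t-k}\rangle\Upsilon'$. ∎

**Lemma 5.** *Let Assumptions 1 and 2 hold. Let the idiosyncratic array be independent of $(u_t)$, with each $\xi_t^N$ a centered stationary Gaussian process whose spectral density is bounded in norm uniformly in $N$ and the frequency. Let $\eta_t$ be a fixed stable ARMA process, and let $\|\mathbb E\eta_t(\xi_t^N)'\Lambda_N\|$ be bounded. Then Assumptions 3 and 4 hold.*

*Proof.* The stacked vector of $\xi_1^N,\dots,\xi_T^N$ has variance at most $cI$. Each of the following bounds fails with probability $O(T^{-2})$.

First, the net bound for the norm of a Gaussian matrix gives $\|\langle\xi_t^N,\xi_t^N\rangle\|\le c(N+T)/T$.

Second, given $(u_t)$, the $Nr$ entries of $\langle\xi_t^N,F_{t-k}\rangle$ are centered Gaussian with joint variance at most $cT^{-1}\operatorname{tr}\langle F_t,F_t\rangle I$. The chi-square tail bound gives

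$$\|\langle\xi_t^N,F_{t-k}\rangle\|^2\le c\operatorname{tr}\langle F_t,F_t\rangle(N+\log T)/T.$$

Third, by the Hanson–Wright inequality, $\langle\eta_t,\bar\Lambda'\xi_t^N\rangle$ is within $c\sqrt{\log T/T}$ of its mean, which is $O(N^{-1/2})$.

Take a union bound over $k$, apply the Borel–Cantelli lemma, and use $\sqrt{\log T/(NT)}\le N^{-1}+\log T/T=O(\delta_T)$. This proves Assumption 3(I) and the last part of (II). The other parts of (II) follow from Lemma 3 applied to $(F_t,\eta_t)$.

The Hanson–Wright inequality also shows that the third deviation is $O_P(T^{-1/2})$. So the last quantity in Assumption 4 is $O(N^{-1})+O_P((NT)^{-1/2})$, which is $o_P(T^{-1/2})$ in the regime $\sqrt T/N\to0$ where Assumption 4 is used. Its remaining conditions are immediate, since $\eta_t$ is mixing and independent of $(u_t)$. ∎

## Appendix B. Proofs of the Theorems

### B.1. Proof of Theorem 1

We have $h\to\infty$, and $h\le\log T$ for large $T$. By Lemma 4,

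$$\|\hat{\mathcal H}_{h,h}-\mathcal H_{h,h}\|=O(h\delta_T)=o(\tau).$$

For $h\ge n$ the matrix $\mathcal H_{h,h}$ has rank $n$. If $n>0$, its $n$-th singular value is at least that of its submatrix $\mathcal H_{n,n}$, which is positive. Hence Step 2 eventually returns $p=\max(n,1)$.

For this $p$, Lemma 4 gives $\|\hat\gamma-\gamma\|=O(\delta_T)=o(\tau)$. So Lemma 2 applies for all large $T$. It proves (I) and $\hat\theta-\theta=g(\hat\gamma)-g(\gamma)=O(\delta_T)$.

There is a $\rho<1$ such that $\|\tilde A^j\|\le c\rho^j$ for all $j$ and all $\tilde A$ near $A$. Telescoping gives $\|\hat A^j-A^j\|\le cj\rho^{j-1}\|\hat A-A\|$, and therefore $\sum_j\|\hat b_j-b_j\|\le c\|\hat\theta-\theta\|$.

For observed factors, use Lemma 3 in place of Lemma 4. ∎

### B.2. Proof of Theorem 2

Consider the filtration generated by the whole process $(\eta_s)$ and by $u_s$, $s\le t$. The sequences

$$u_tu_t'-I,\qquad u_tu_{t-j}'\quad(j\ge1),\qquad\eta_{t+j}u_t'\quad(j\ge0)$$

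are jointly stationary and ergodic martingale differences, with second moments bounded uniformly in $j$. By the martingale central limit theorem, any finite collection of their normalized sums has a centered Gaussian limit.

Insert $F_t=\sum_jb_ju_{t-j}$ into $\sqrt T(\langle F_t,F_{t-k}\rangle-\gamma_k)$ and $\sqrt T\langle\eta_t,F_t\rangle$. The terms involving only $b_0,\dots,b_l$ form a finite linear combination of such sums and their transposes, up to $o_P(1)$. By Minkowski's inequality, the other terms have $L^2$ norm at most $c\sum_{j>l}\|b_j\|$, uniformly in $T$. Letting $T\to\infty$ and then $l\to\infty$ proves joint convergence to $(\mathcal W_k,\mathcal Y)$.

Lemma 4 now gives the limit of $\sqrt T(\hat\gamma-\gamma)$. By B.1, $\hat\theta=g(\hat\gamma)$ with probability tending to one. The delta method completes the proof. ∎

### B.3. Proof of Theorem 3

*The assumptions.* Scaling $F_t$ preserves Assumptions 1–3. For $j=1$, the idiosyncratic part is $\xi_t^N+\bar\Lambda F_t^\star$, with first block $\eta_t+N^{-1/2}F_t^\star$, and $\|\bar\Lambda\|$ is bounded. The pair $(F^\star,\xi)$ has the same law as $(F,\xi)$, so it obeys the bounds of Assumption 3. Lemma 3 applies to $(F_t,F_t^\star)$. Expanding the sample moments now verifies Assumption 3. For example, the last quantity in (II) changes by

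$$N^{-1/2}\langle\eta_t,F_t^\star\rangle\bar\Lambda'\bar\Lambda+N^{-1}\langle F_t^\star,\xi_t^N\rangle\bar\Lambda+N^{-1}\langle F_t^\star,F_t^\star\rangle\bar\Lambda'\bar\Lambda=O(\delta_T).$$

*Case 1: $NQ_T\le1$ along a subsequence.* Work along this subsequence, where $\delta_T\le2/N$. Put

$$\pi_{j,T}(v)=\mathbb P_{v,j}\big(|\hat v_T-v|\ge1/(2N)\big).$$

By Gaussianity, the sample has the same law under $\mathbb P_{v,1}$ as under $\mathbb P_{v+1/N,0}$. Hence $\pi_{1,T}(v)+\pi_{0,T}(v+1/N)\ge1$.

Let $\mathcal I\subset(0,\infty)$ be bounded and measurable, and let $|\cdot|$ denote Lebesgue measure. Continuity of translations in $L^1$ gives

$$\int_{\mathcal I}(\pi_{0,T}+\pi_{1,T})\,dv\ge|\mathcal I|-|\mathcal I\,\triangle\,(\mathcal I+1/N)|\to|\mathcal I|.$$

Since $\mathcal I$ is arbitrary, the reverse Fatou lemma shows that $\limsup_T(\pi_{0,T}+\pi_{1,T})(v)\ge1$ for almost every $v$. For such $v$, one of the two sequences has upper limit at least $1/2$. Under the corresponding model, with probability at least $1/2$, we have $|\hat v_T-v|\ge\delta_T/4$ infinitely often.

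*Case 2: $NQ_T>1$ for all large $T$.* Now $\delta_T\le2Q_T$, and we take $j=0$. We may assume $\hat v_T>0$, since the event in the theorem occurs whenever $\hat v_T\le0$ infinitely often.

Give $1/v$ a standard exponential prior. Let $\mathcal G_T$ be generated by the idiosyncratic array and the coordinates of $\sqrt vP^{-1/2}x_1,\sqrt vu_1,\dots,\sqrt vu_T$. Then $\hat v_T$ is $\mathcal G_T$-measurable. Given $v$, these coordinates are $n+qT$ independent normal variables with mean zero and variance $v$.

The posterior of $1/v$ is therefore a gamma law with shape $a_T=1+(n+qT)/2$ and some rate $\beta_T$. Put $\ell_T=\log(\beta_T/a_T)$. Given $\mathcal G_T$, the variable $\ell_T-\log v$ is the logarithm of a gamma variable with mean one and shape $a=a_T$. Its second moment is $O(1/a)$. By Stirling's formula, its density satisfies

$$\frac{a^ae^{-a}}{\Gamma(a)}\,e^{-a(e^x-1-x)}\ge c\sqrt a\,e^{-ax^2}\qquad(|x|\le1).$$

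Let $\epsilon_T=\sqrt{\log\log T/(8a_T)}$, which has the same order as $Q_T$. For large $T$, each of the two intervals $\pm(\epsilon_T,\epsilon_T+a_T^{-1/2}]$ has mass at least $c\exp(-2a_T\epsilon_T^2-2)=c'(\log T)^{-1/4}$ under this density. Any closed interval of length $2\epsilon_T$ misses one of them. Hence

$$\mathbb P\big(|\log\hat v_T-\log v|>\epsilon_T\mid\mathcal G_T\big)\ge c'(\log T)^{-1/4}.$$

Let $T_k=2^{k^2}$, and define the events

$$\mathcal A_k=\{|\log\hat v_{T_k}-\ell_{T_{k+1}}|>\epsilon_{T_k}/2\},\qquad\mathcal B_k=\{|\ell_{T_{k+1}}-\log v|>\epsilon_{T_k}/4\}.$$

Chebyshev's inequality gives $\mathbb P(\mathcal B_k\mid\mathcal G_{T_k})\le cT_k/T_{k+1}\le c4^{-k}$. So only finitely many $\mathcal B_k$ occur, almost surely. Moreover, $\mathcal A_k\in\mathcal G_{T_{k+1}}$ and

$$\mathbb P(\mathcal A_k\mid\mathcal G_{T_k})\ge c'k^{-1/2}-c4^{-k}.$$

By the conditional Borel–Cantelli lemma, infinitely many $\mathcal A_k$ occur, almost surely. On $\mathcal A_k\setminus\mathcal B_k$ we have $|\log\hat v_{T_k}-\log v|>\epsilon_{T_k}/4$. Thus $\limsup_T|\hat v_T-v|/Q_T>0$ almost surely under the joint law. The prior has a positive density, so by Fubini's theorem this holds $\mathbb P_{v,0}$-almost surely for Lebesgue almost every $v$. ∎

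### B.4. Proof of Theorem 4

Theorem 1, applied to the filtered panel, gives $\sum_i\|\hat k_i-k_i\|=O(\delta_T)$. By partial fractions, the coefficients of $1/d(z)=\sum_j\psi_jz^j$ satisfy $|\psi_j|\le c(1+j)^{m-1}$. Therefore

$$\|\hat b_j-b_j\|=\Big\|\sum_{i=0}^j\psi_{j-i}(\hat k_i-k_i)\Big\|\le c(1+j)^{m-1}\sum_{i=0}^\infty\|\hat k_i-k_i\|,$$

which is the first claim.

On the unit circle, $\hat k(z_0)-k(z_0)=O(\delta_T)=o(\tau)$. The rank statement follows from Weyl's inequality.

Finally, each $b_j$ is a polynomial in the system matrices of $k$. Asymptotic normality follows from Theorem 2 and the delta method. ∎
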